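\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\let\Re\relax
\DeclareMathOperator{\Re}{Re}
\DeclareMathOperator{\dist}{dist}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dbar}{\bar\partial}
\newcommand{\ones}{\mathbf{1}}

\title{Error bounds for Abate--Whitt methods beyond the field of values, and asymptotically sharp constants for Markov chains and fluid queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
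An Abate--Whitt method inverts a Laplace transform from $N$ of its values, and it corresponds to a rational approximation of $e^z$. Deniskin and Poloni proved that if this approximation has error $\eps$ on the field of values of $tQ$, then $\exp(tQ)$ is recovered with error $O(\eps)$ in the Euclidean norm. We extend their theorem to every norm, to every closed convex region $\Omega$, and to every function whose transform, scaled to $t=1$, is holomorphic outside $\Omega$ and bounded there by $K/\dist(z,\Omega)$. Provided that $\eps\le\frac13\sup_\Omega\abs{e^z}<\infty$, the error is at most $CNK\eps$, with $C$ an absolute constant. The growth condition on the transform is necessary, and the order $N$ is optimal.

For Markov chains, phase-type distributions and fluid queues with uniformization rate $\lambda$, accuracy $\eps\le\frac13$ on the disc $\abs{z+\lambda t}\le\lambda t$ is enough, whatever the number of states. The error is at most $\lambda\eps$ for densities, $(\frac1\pi\log N+O(1))\eps$ for transition probabilities and distribution functions, and $CN\eps$ in total variation. The constants $1$ and $\frac1\pi$ are optimal. For fixed $\lambda t$ and $\eps$, the optimal constant for the $\ell^1$ error is $2N+O(\log N)$.
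\end{abstract}

\section{Introduction}

Let
\[
\widehat f(s)=\int_0^\infty e^{-st}f(t)\dd t
\]
be the Laplace transform of a function $f$. The methods of Abate and Whitt~\cite{AW} approximate $f(t)$ by a linear combination $f_N(t)$ of $N$ values of $\widehat f$. Each method determines a rational function $R$ of degree at most $N$, and it is called \emph{$\eps$-accurate} on a set $\Omega$ if $\abs{e^z-R(z)}\le\eps$ there.

Deniskin and Poloni~\cite{DP} showed that this scalar condition controls the inversion error. Their central estimate \cite[Theorem~3.7]{DP} concerns $f(t)=\exp(tQ)$ for a $d\times d$ matrix $Q$. If the method is $\eps$-accurate on the field of values $\mathbb W(tQ)$, then
\begin{equation}\label{eq:DP}
\norm{f(t)-f_N(t)}_2\le(1+\sqrt2)\,\eps .
\end{equation}
The proof uses the Crouzeix--Palencia theorem~\cite{CP}. Crouzeix's conjecture has since been proved by Jin~\cite{Jin} and by Lorist and Schwenninger~\cite{LS}, so the constant is now $2$, and it cannot be lowered further (Remark~\ref{rem:two}). Three limitations are not affected by this progress.
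\begin{itemize}
\item The bound needs a matrix representation of $f$. Other classes are treated one by one in~\cite{DP}, where the extension to further classes is left open.
\item It holds in the Euclidean norm, while the natural norm for a Markov chain is $\norm{\cdot}_\infty$. Crouzeix's inequality has no dimension-free analogue in that norm~\cite[Theorem~4.3]{BHSVW}, although constants depending on $d$ exist~\cite{Kania}.
\item The field of values can be very large. For some Markov generators with uniformization rate $\lambda$, accuracy on $\mathbb W(tQ)$ requires a number of nodes of order at least $\lambda t\sqrt d$ (Remark~\ref{rem:large}).
\end{itemize}

We remove all three at the price of a factor $N$. In Section~\ref{sec:AW} we attach to a function $f$ and a closed convex set $\Omega$ a constant $K$, which measures the growth of $\widehat f$ near $\Omega/t$ and does not depend on any representation of $f$. Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:main}, states that every method which is $\eps$-accurate on $\Omega$, with $\eps\le\frac13\sup_\Omega\abs{e^z}<\infty$, satisfies
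\begin{equation}\label{eq:main}
\norm{f(t)-f_N(t)}\le C\,N K\eps .
\end{equation}
The constant $C$ is absolute. It does not depend on the norm, on the dimension, on the size or shape of $\Omega$, or on the nodes and weights. Conversely, if $N-1$ nodes suffice for accuracy $\eps/2$, then the worst error among these methods is at least $K\eps/2$, for each individual $f$. Under the hypotheses of~\eqref{eq:DP} we have $K\le1$, and the bound $2\eps$ remains the better one. In general, however, the factor $N$ cannot be avoided.

The closest earlier result is due to Vitse~\cite{Vitse}. She proved that an operator $T$ with Kreiss constant $K$ on the unit disc satisfies $\norm{R(T)}\le\frac{16}{\pi}K(\deg R+1)\norm{R}_\infty$ for rational $R$. Kreiss constants on other domains were studied by Toh and Trefethen~\cite{TT}. Vitse's estimate does not apply to $e^z-R(z)$, which is not rational, and replacing $e^z$ by a Taylor polynomial brings in the size of $\Omega$. A direct estimate of the Cauchy integral, as in \cite[Proposition~3.3]{BHSVW}, needs accuracy on a set larger than $\Omega$. Our proof uses the method of pseudoanalytic extension, which Dyn'kin~\cite{Dynkin} applied to rational functions. The new point is that accuracy itself restricts the shape of $\Omega$, and forces $e^z-R(z)$ to behave near $\Omega$ like a function of valence $O(N)$.

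Section~\ref{sec:queues} deals with queuing theory. There $\Omega$ is the disc with center $-\lambda t$ and radius $\lambda t$, and $\eps\le\frac13$. For the first-return density of a fluid queue we lower the constant $1+\sqrt2$ of \cite[Theorem~5.6]{DP} to $1$. The bounds for distribution functions in \cite[Theorems~5.1 and~5.7]{DP} contain either $\sqrt d$ or the mean of the distribution, which may be infinite. We replace these by $\frac1\pi\log N+O(1)$. We also bound the errors in the transition matrix of a Markov chain, and we prove that the leading constants are optimal. All our results concern exact arithmetic.

\subsection{Notation}
We write $B(c,r)$ for the closed disc with center $c$ and radius $r$, $\norm{\cdot}_{\infty,\Omega}$ for the supremum norm on $\Omega$, and $\mathrm dA$ for area measure. As usual, $\dbar=\frac12(\partial_x+i\partial_y)$. The relation $a\lesssim b$ means that $a\le cb$ for an absolute constant $c$. The set $\Omega\subset\C$ is always closed and convex, with more than one point, and
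\[
\delta(z)=\dist(z,\Omega).
\]

\section{Abate--Whitt methods and the Kreiss constant of a function}\label{sec:AW}

Our functions $f$ are continuous on $(0,\infty)$, take values in a complex Banach space, and have a Laplace integral that converges absolutely for large $\Re s$. As in~\cite{DP}, the symbol $\widehat f$ also denotes the analytic continuation of the transform.

\begin{defin}[\cite{AW,DP}]
The Abate--Whitt method with weights $w_1,\dots,w_N$ and distinct nodes $\beta_1,\dots,\beta_N$ is
\[
f_N(t)=\sum_{n=1}^N\frac{w_n}{t}\,\widehat f\Bigl(\frac{\beta_n}{t}\Bigr).
\]
Its rational approximant and its error function are
\[
R(z)=\sum_{n=1}^N\frac{w_n}{\beta_n-z},\qquad \phi(z)=e^z-R(z).
\]
The method is $\eps$-accurate on $\Omega$ if its nodes lie outside $\Omega$ and $\norm{\phi}_{\infty,\Omega}\le\eps$.
\end{defin}

\begin{defin}\label{def:K}
Fix $t>0$, and suppose that $g(z)=t^{-1}\widehat f(z/t)$ extends holomorphically to $\C\setminus\Omega$. The \emph{Kreiss constant} of $f$, at time $t$ and relative to $\Omega$, is
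\[
K=\sup_{z\notin\Omega}\delta(z)\,\norm{g(z)}\in[0,\infty].
\]
\end{defin}

For $f(t)=\exp(tQ)$ we have $g(z)=(zI-tQ)^{-1}$, and $K$ is the usual Kreiss constant of $tQ$. The three classes studied in~\cite{DP} have finite $K$:
\begin{itemize}
\item if $f(t)=\sum_m c_me^{\alpha_mt}$ and all $\alpha_mt$ lie in $\Omega$, then $K\le\sum_m\abs{c_m}$;
\item if $f(t)=v^*\exp(tQ)u$ and $\mathbb W(tQ)\subseteq\Omega$, then $K\le\norm{u}_2\norm{v}_2$;
\item if $f(t)=\int_0^\infty e^{-xt}\dd\mu(x)$ with $\mu$ a finite measure and $\Omega=(-\infty,0]$, then $K$ is at most the mass of $\mu$.
\end{itemize}
There are others. The function $f(t)=t^{i}$ has transform $\Gamma(1+i)s^{-1-i}$, so $K\le e^\pi$ for $\Omega=(-\infty,0]$. It has no limit at $t=0$, and hence it is not a linear combination of the functions above.

\section{Accuracy on convex regions}\label{sec:main}

We need three tools. The first says that a rational function cannot follow the exponential along a long segment.

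\begin{lem}\label{lem:segment}
Let $R$ be a rational function of degree at most $N$, with $N\ge1$. If $\abs{e^z-R(z)}\le\frac23\abs{e^z}$ on a segment $[a,b]\subset\C$, then $\abs{b-a}\lesssim N$.
\end{lem}

\begin{proof}
Let $a\ne b$, and write $z=a+s(b-a)$ with $0\le s\le1$. Since $R(z)e^{-z}\in B(1,\frac23)$, there is a continuous branch of the logarithm with $\abs{\log R(z)-z}\le\log3$. Factoring $R$ gives also
\[
\log R(z)=c+\sum_j\pm\log(s-a_j),
\]
with at most $2N$ terms and $a_j\notin[0,1]$.

The functional $\Lambda(v)=\int_{1/2}^1v\dd s-\int_0^{1/2}v\dd s$ annihilates constants, and $\Lambda(z)=(b-a)/4$. Moreover, $\abs{\Lambda(\log(s-a_j))}\lesssim1$. Indeed, the imaginary part of $\log(s-a_j)$ varies by at most $\pi$. Its real part has a uniformly bounded $L^1$ norm if $\abs{a_j}\le2$, and it is within $\log2$ of $\log\abs{a_j}$ otherwise. Applying $\Lambda$ to $\log R$ proves the lemma.
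\end{proof}

The second tool is a version of Hardy's inequality. The argument is the one used by Ancona~\cite{Ancona} for simply connected domains.

\begin{lem}\label{lem:hardy}
Suppose that $\Omega$ contains no line, and let $D\in(0,\infty]$ be its diameter. Every real Lipschitz function $u$ with compact support in $\C\setminus\Omega$ satisfies
\[
\int_{0<\delta\le D/2}\frac{u^2}{\delta^2}\dd A\le64\int_\C\abs{\nabla u}^2\dd A .
\]
\end{lem}

\begin{proof}
Let $G=\C\setminus\Omega$, with the point $\infty$ added if $\Omega$ is bounded. This is a simply connected domain of the Riemann sphere. Let $\rho$ be its hyperbolic density, normalized to be $1/y$ on the upper half-plane. The classical inequality $\int u^2y^{-2}\dd A\le4\int\abs{\nabla u}^2\dd A$ on the half-plane gives, by conformal invariance,
\[
\int_G u^2\rho^2\dd A\le4\int_G\abs{\nabla u}^2\dd A .
\]
Let $0<\delta(z)\le D/2$. Let $a\in\Omega$ be the point nearest to $z$, and choose $b\in\Omega$ with $\abs{a-b}\ge\delta(z)$. Then $\abs{z-b}\le2\abs{a-b}$. The map $\zeta=(z-a)/(z-b)$ sends $G$ into $\C\setminus(-\infty,0]$, whose density is at least $1/(2\abs\zeta)$. By the Schwarz--Pick lemma,
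\[
\rho(z)\ge\frac{\abs{a-b}}{2\abs{z-a}\abs{z-b}}\ge\frac1{4\delta(z)} .\qedhere
\]
\end{proof}

The third is a special case of Tijdeman's bound on the zeros of exponential polynomials.

\begin{thm}[\cite{Tijdeman}]\label{thm:tijdeman}
Let $p,q$ be polynomials of degree at most $N$, not both zero. Then $q(z)e^z-p(z)$ has at most $3(2N+1)+4\varrho$ zeros in any disc of radius $\varrho$.
\end{thm}

We can now prove the main result.

\begin{thm}\label{thm:main}
There is an absolute constant $C\ge1$ with the following property. Let $\Omega$ be a closed convex set with more than one point. Consider an Abate--Whitt method with $N$ nodes that is $\eps$-accurate on $\Omega$, where
\begin{equation}\label{eq:small}
\eps\le\tfrac13\norm{\exp}_{\infty,\Omega}<\infty .
\end{equation}
Let $f$ have values in any Banach space, and let its Kreiss constant $K$ at time $t$, relative to $\Omega$, be finite. Then
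\[
\norm{f(t)-f_N(t)}\le C\,NK\eps .
\]
\end{thm}

Condition~\eqref{eq:small} only asks the method to be three times as accurate as the one whose weights are all zero.

\begin{proof}
\emph{Step 1: normalization.} Replacing $f$ by $y\mapsto f(ty)$, we may take $t=1$ and $g=\widehat f$. The set $\{z\in\Omega:\abs{e^z}\ge\frac32\eps\}$ is nonempty, closed and convex, and it is bounded by Lemma~\ref{lem:segment}. Hence $\Re z$ attains its maximum over $\Omega$ at some point $z_0$.

Replace $\Omega$, $f(y)$, $\beta_n$, $w_n$ by $\Omega-z_0$, $e^{-z_0y}f(y)$, $\beta_n-z_0$, $e^{-z_0}w_n$. This preserves $K$, and it multiplies both $\eps$ and the inversion error by $\abs{e^{-z_0}}$. Finally, multiply $\eps$ by $1.1$, and note that $1.1/3<1/e$. We may thus assume that
\[
0\in\Omega\subseteq\{\Re z\le0\},\qquad \abs{\phi}<\eps\ \text{ on }\Omega,\qquad \eps=e^{-L}\ \text{ with }L\ge1 .
\]

\emph{Step 2: the shape of $\Omega$.} Let $x\ge0$, and let $p\in\Omega$ satisfy $\Re p\ge-L-x$. The segment from $0$ to $Lp/(2(L+x))$ lies in $\Omega\cap\{\Re z\ge-L/2\}$. On this segment $\abs{\phi(z)}\le e^{-L/2}\abs{e^z}\le\frac23\abs{e^z}$. Lemma~\ref{lem:segment} gives $\abs p\lesssim N(1+x/L)\le N(1+x)$. Applying this bound to the point of $\Omega$ nearest to $z$, we obtain
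\begin{equation}\label{eq:shape}
\abs z\lesssim N(1+x)\qquad\text{if }\delta(z)\le2,\quad \Re z\ge-L-x,\quad x\ge0 .
\end{equation}
In particular, $\{\delta\le2\}$ lies in a sector that opens to the left with half-angle less than $\pi/2$. So $\Omega$ contains no line, and $e^z\to0$ as $z\to\infty$ in $\{\delta\le2\}$.

Set $\kappa(z)=\min\{1,\abs{e^z}/\eps\}$ and
\[
S=\{\delta\le2,\ \Re z\ge-L\},\qquad S'=\{\delta\le2,\ \Re z<-L\},\qquad Z=\{1\le\delta\le2\}.
\]
By~\eqref{eq:shape}, $S$ lies in a disc $B(0,\varrho)$ with $\varrho\lesssim N$. Each level curve of $\delta$ bounds a convex set, so its part inside this disc has length at most $2\pi\varrho$. Since $\abs{\nabla\delta}=1$ outside $\Omega$, the coarea formula shows that $Z\cap S$ has area $\lesssim N$. Using~\eqref{eq:shape} once more for $S'$, we get
\begin{equation}\label{eq:kappa}
\int_{S'}\kappa\dd A\lesssim\int_0^\infty N(1+x)e^{-x}\dd x\lesssim N,
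\qquad\text{and so}\qquad \int_Z\kappa\dd A\lesssim N .
\end{equation}

\emph{Step 3: an area estimate.} Define
\[
v=\abs{\phi'}\,1_{\{\abs\phi\le3\eps,\ \delta\le2\}}+\abs{R'}\,1_{\{\abs R\le3\eps\}} .
\]
We claim that
\begin{equation}\label{eq:energy}
\int_\C v^2\dd A\lesssim N\eps^2 .
\end{equation}
If a meromorphic function $\psi$ takes each value at most $n$ times on a set, then the integral of $\abs{\psi'}^2$ over the part of that set where $\abs\psi\le a$ is at most $\pi a^2n$, by change of variables. In particular,
\begin{equation}\label{eq:areaR}
\int_{\abs R\le4\eps}\abs{R'}^2\dd A\le16\pi N\eps^2,
\end{equation}
which takes care of the second term of $v$.

Write $R=p/q$. A solution of $\phi(z)=w$ is a zero of $qe^z-(p+wq)$. By Theorem~\ref{thm:tijdeman}, there are $\lesssim N$ such solutions in $B(0,\varrho)$, for every $w$. This bounds the contribution of the first term of $v$ on $S$.

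On $S'$ we have $\abs{e^z}=\eps\kappa<\eps$. There, $\abs\phi\le3\eps$ implies $\abs R\le4\eps$, and $\abs{\phi'}\le\abs{R'}+\eps\kappa$. Since $\kappa^2\le\kappa$, the estimates \eqref{eq:kappa} and~\eqref{eq:areaR} complete the proof of~\eqref{eq:energy}.

\emph{Step 4: a bounded extension of $\phi$.} Define
\[
h(w)=\begin{cases}w,&\abs w\le2\eps,\\ w\,(3-\abs w/\eps),&2\eps\le\abs w\le3\eps,\\ 0,&\abs w\ge3\eps,\end{cases}
\qquad
U(w)=\begin{cases}0,&\abs w\le\eps,\\ \abs w/\eps-1,&\eps\le\abs w\le2\eps,\\ 1,&\abs w\ge2\eps .\end{cases}
\]
The functions $h$ and $\eps U$ are bounded by $2\eps$ and have absolute Lipschitz constants. Let $\chi$ be equal to $1$ where $\delta\le1$, to $2-\delta$ on $Z$, and to $0$ where $\delta\ge2$. Put
\[
H=\chi\,h(\phi)+(1-\chi)\,h(-R),\qquad u=\chi\,U(\phi)+(1-\chi)\,U(-R).
\]
Both functions are constant near the poles of $R$, so they are locally Lipschitz on $\C$. Near $\Omega$ we have $H=\phi$ and $u=0$. For large $\abs z$ we have $\abs R<\eps$, and also $\abs\phi<\eps$ if $\chi\ne0$. Hence $H=\chi e^z-R$ and $u=0$ for large $\abs z$.

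For $\psi=\phi$ or $\psi=-R$, the derivative $\dbar(h\circ\psi)=(\dbar h)(\psi)\,\overline{\psi'}$ vanishes unless $2\eps\le\abs\psi\le3\eps$, and in that case $U(\psi)=1$. Moreover, $\phi-(-R)=e^z$, so that
\[
\abs{h(\phi)-h(-R)}\lesssim\eps\kappa,\qquad \abs{U(\phi)-U(-R)}\le\kappa .
\]
The product rule now gives, almost everywhere,
\begin{equation}\label{eq:pointwise}
\abs{\dbar H}\lesssim uv+\eps\kappa1_Z,\qquad \abs{\nabla u}\lesssim v/\eps+\kappa1_Z .
\end{equation}
By \eqref{eq:kappa} and~\eqref{eq:energy}, $\int\abs{\nabla u}^2\dd A\lesssim N$. Lemma~\ref{lem:hardy}, the bound~\eqref{eq:energy} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:uv}
\int_{0<\delta\le D/2}\frac{uv}{\delta}\dd A\lesssim N\eps .
\end{equation}

\emph{Step 5: a formula for the error.} By Step~2 and the bound $\norm g\le K/\delta$, we have $g(z)=O(1/\abs z)$ outside a suitable sector that contains $\{\delta\le2\}$ and has half-angle less than $\pi/2$. Therefore $f(1)$ is the integral of $e^zg(z)/(2\pi i)$ along the boundary of this sector; see \cite[Theorem~2.6.1]{ABHN} and its proof. In the sector $e^z$ decays exponentially, and $g$ is bounded where $\delta\ge1$. So we can move the contour to the curve $\delta=1$ and apply Green's formula on $Z$:
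\[
f(1)=\frac1{2\pi i}\int_{\delta=1}e^zg(z)\dd z=-\frac1\pi\int e^zg\,\dbar\chi\dd A .
\]
By Step~4, the locally integrable function $H+R-\chi e^z$ has compact support in $\C\setminus\Omega$. Its distributional $\dbar$-derivative consists of the function $\dbar H-e^z\dbar\chi$ and of point masses $-\pi w_n$ at the nodes $\beta_n$. This distribution annihilates the holomorphic function $g$. Thus $\int g\,\dbar H\dd A+\pi f(1)-\pi f_N(1)=0$, that is,
\begin{equation}\label{eq:identity}
f(1)-f_N(1)=-\frac1\pi\int_{\C\setminus\Omega}g\,\dbar H\dd A .
\end{equation}

\emph{Step 6: conclusion.} If $D=\infty$, let $\chi_1=1$. Otherwise, let $\chi_1$ be equal to $1$ where $\delta\le D/4$, equal to $0$ where $\delta\ge D/2$, and linear in $\delta$ in between. In the latter case, $(1-\chi_1)Hg$ vanishes near $\Omega$ and equals $-Rg=O(\abs z^{-2})$ for large $\abs z$. By Green's formula on large discs, its $\dbar$-derivative has integral zero. So in both cases we may replace $H$ by $\chi_1H$ in~\eqref{eq:identity}.

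If $D<\infty$, the function $\abs{H\,\dbar\chi_1}/\delta$ is $\lesssim\eps/D^2$ and is supported in a set of area $\lesssim D^2$. Since $\delta\ge1$ on $Z$, the bounds \eqref{eq:pointwise}, \eqref{eq:uv} and~\eqref{eq:kappa} give
\[
\norm{f(1)-f_N(1)}\le\frac K\pi\int_{\C\setminus\Omega}\frac{\abs{\dbar(\chi_1H)}}{\delta}\dd A
\lesssim K\Bigl(\eps+\int_{0<\delta\le D/2}\frac{uv}\delta\dd A+\eps\int_Z\kappa\dd A\Bigr)\lesssim NK\eps .\qedhere
\]
\end{proof}

The hypothesis $K<\infty$ cannot be weakened, even for a single function.

\begin{prop}\label{prop:converse}
Let $f$ have Kreiss constant $K\in[0,\infty]$, as in Definition~\ref{def:K}. Suppose that some method with $N-1$ nodes is $\eps/2$-accurate on $\Omega$. Then the supremum of $\norm{f(t)-f_N(t)}$ over the methods with $N$ nodes that are $\eps$-accurate on $\Omega$ is at least $K\eps/2$.
\end{prop}

\begin{proof}
Add to the given method a new node $\beta\notin\Omega$, with weight $\pm\eps\delta(\beta)/2$. Both resulting methods are $\eps$-accurate, and their outputs differ by $\eps\delta(\beta)g(\beta)$. So one of them has error at least $\eps\delta(\beta)\norm{g(\beta)}/2$. Take the supremum over $\beta$.
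\end{proof}

We turn to the counterpart of~\eqref{eq:DP}. For a bounded operator $A$ on a Banach space, the role of the field of values is played by the \emph{algebraic numerical range}
\[
\mathbb V(A)=\bigcap_{c\in\C}B(c,\norm{A-cI}).
\]
It contains the spectrum, and $\norm{(zI-A)^{-1}}\le1/\dist(z,\mathbb V(A))$. For a matrix with the Euclidean norm it equals $\mathbb W(A)$. These facts are proved in~\cite{SW}.

\begin{cor}\label{cor:operators}
Let $\Omega$ and the method be as in Theorem~\ref{thm:main}. Let $Q$ be a matrix with any induced norm or, more generally, the generator of a strongly continuous semigroup on a Banach space. Suppose that $\Omega$ contains the spectrum of $tQ$, and that $\norm{(zI-tQ)^{-1}}\le K/\delta(z)$ for $z\notin\Omega$. Then
\[
\norm[\Big]{\exp(tQ)-\sum_{n=1}^Nw_n(\beta_nI-tQ)^{-1}}\le C\,NK\eps .
\]
If $Q$ is bounded and $\mathbb V(tQ)\subseteq\Omega$, this holds with $K=1$.
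\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} to $f(y)=\exp(yQ)x$ for each unit vector $x$.
\end{proof}

Trefethen, Weideman and Schmelzer~\cite{TWS} proposed inversion methods built from best approximations to $e^z$ on the negative half-line. Theorem~\ref{thm:main} bounds their error without any information on the approximant off that half-line.

\begin{cor}
For all large $N$ there is a method with at most $N$ nodes such that
\[
\sup_{t>0}\norm{f(t)-f_N(t)}\le9.28^{-N}K
\]
whenever $\widehat f$ extends holomorphically to $\C\setminus(-\infty,0]$ and $\norm{\widehat f(s)}\le K/\dist(s,(-\infty,0])$.
\end{cor}

\begin{proof}
Gonchar and Rakhmanov~\cite{GR} proved that the error $E_N$ of the best approximation of type $(N,N)$ to $e^z$ on $\Omega=(-\infty,0]$ satisfies $E_N^{-1/N}\to9.289\ldots$. Subtract from the approximant its value at infinity, which has modulus at most $E_N$, and separate any multiple poles by a small perturbation. This gives a $3E_N$-accurate method. Since $\Omega/t=\Omega$, the Kreiss constant of $f$ is at most $K$ for every $t$. Finally, $3CNE_N\le9.28^{-N}$ for large $N$.
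\end{proof}

\section{Applications in queuing theory}\label{sec:queues}

Throughout this section we fix $\lambda,t>0$ and set $r=\lambda t$. The method has $N$ nodes and is \emph{$\eps$-accurate on $B(-r,r)$, with $\eps\le\frac13$}. With $C$ as in Theorem~\ref{thm:main}, define
\begin{equation}\label{eq:constants}
\begin{gathered}
M=\Bigl\lceil2r+\log\frac{2N+1}{\eps}\Bigr\rceil,\\
\sigma=\min\{CN,\ 2N+1+\sqrt M\},\qquad
\gamma=\frac1\pi\log\min\{CN,\ N+M\}+5 .
\end{gathered}
\end{equation}
In each minimum, the first term depends only on $N$, and the second is explicit.

\subsection{The error function on the uniformization disc}

The function $\Phi(\zeta)=\phi(r(\zeta-1))$ is holomorphic near $B(0,1)$ and bounded by $\eps$ on that disc. Its Taylor coefficients are
\[
c_k=p_k-b_k,\qquad\text{where}\qquad p_k=e^{-r}\frac{r^k}{k!},\quad b_k=\sum_{n=1}^N\frac{w_nr^k}{(\beta_n+r)^{k+1}} .
\]
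The choice of $M$ ensures that
\begin{equation}\label{eq:tail}
T:=\sum_{k\ge M}p_k\le\sum_{k\ge0}e^{k-M}p_k=e^{(e-1)r-M}\le\frac\eps{2N+1}.
\end{equation}
We need two estimates on $\Phi$. The explicit part of the first adapts a Hankel matrix argument of Boyd and Doyle~\cite{BD} for rational functions.

\begin{lem}\label{lem:l1}
We have $\sum_{k\ge0}\abs{c_k}\le\sigma\eps$.
\end{lem}

\begin{proof}
Let $J$ be the forward shift on $\ell^1$. Then $\mathbb V(r(J-I))\subseteq B(-r,r)$ and $\norm{\Phi(J)}=\sum_k\abs{c_k}$. So Corollary~\ref{cor:operators} gives the bound $CN\eps$.

For the other bound, consider Hankel matrices acting on $\ell^2$. The norm of such a matrix is at most the supremum norm of any of its symbols. Hence $(c_{M+i+j})_{i,j\ge0}$ has norm at most $\eps$, and $(p_{M+i+j})$ has norm at most $T$. Their difference $(b_{M+i+j})$ has rank at most $N$, and so its trace norm is at most $N(\eps+T)$. The trace norm bounds the sum of the moduli along any diagonal. The main diagonal and the first superdiagonal together contain every $b_k$ with $k\ge M$. Therefore
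\[
\sum_{k\ge M}\abs{c_k}\le2N(\eps+T)+T\le(2N+1)\eps .
\]
By Parseval's identity and the Cauchy--Schwarz inequality, $\sum_{k<M}\abs{c_k}\le\sqrt M\eps$.
\end{proof}

Landau~\cite{Landau} showed that the sum of the first $m$ Taylor coefficients of a function bounded by $1$ on the unit disc can be as large as $\frac1\pi\log m+O(1)$, and no larger. For our error functions, $m$ can be replaced by $N$.

\begin{lem}\label{lem:tails}
For every $m\ge1$, the function $\Phi_m(\zeta)=\sum_{k\ge m}c_k\zeta^{k-m}$ is bounded by $\gamma\eps$ on $B(0,1)$.
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{eq:variation}
\frac1{2\pi}\int_{-\pi}^{\pi}\abs{\Phi'(e^{i\theta})}\dd\theta\le\nu\eps,\qquad\nu=2\min\{CN,\ N+M\}.
\end{equation}
Regard $y\mapsto yre^{yr(\zeta-1)}$ as a function with values in $L^1$ of the circle $\abs\zeta=1$, with normalized measure. Its transform is $r/(z+r-r\zeta)^2$, whose norm is
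\[
\frac{r}{\abs{z+r}^2-r^2}\le\frac1{2\dist(z,B(-r,r))}.
\]
Its inversion error at $y=1$ is $\Phi'$. So Theorem~\ref{thm:main} bounds the left side of~\eqref{eq:variation} by $CN\eps/2$.

Alternatively, $\Phi-\sum_{k\ge M}p_k\zeta^k$ is rational of degree at most $N+M$, and it is bounded by $\eps+T\le\frac43\eps$ on the circle. By Spijker's lemma~\cite{Spijker}, the mean modulus of the derivative of a rational function on the circle is at most its degree times its maximum modulus. Also, $\sum_{k\ge M}kp_k=Mp_M+rT\le(M+r)T\le M\eps/2$. The two contributions add up to less than $2(N+M)\eps$, which proves~\eqref{eq:variation}.

From now on we use only~\eqref{eq:variation} and $\abs\Phi\le\eps$, which are invariant under rotations. By the maximum principle, it is enough to bound $\Phi_m(1)$. Consider the polynomial
\[
V(\zeta)=\frac1m\sum_{j=0}^{m-1}\frac{1-\zeta^{m+j}}{1-\zeta}.
\]
Its first $m$ coefficients are equal to $1$. Hence, with $\zeta=e^{i\theta}$,
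\[
\sum_{k<m}c_k=\frac1{2\pi}\int_{-\pi}^\pi\Phi(\zeta)V(\zeta)\zeta^{1-m}\dd\theta,
\qquad \abs{V}\le\frac{3m}2,\qquad \abs[\Big]{V-\frac1{1-\zeta}}\le\frac1{2m\sin^2(\theta/2)} .
\]
The range $\abs\theta\le1/m$ contributes at most $3\eps/(2\pi)$. Outside this range we replace $V$ by $1/(1-\zeta)$, at a cost of at most $\frac{\eps}{\pi m}\cot\frac1{2m}\le2\eps/\pi$. Let $\theta_1=\min\{\pi,\nu/m\}$. The range $1/m<\abs\theta\le\theta_1$ then contributes at most
\[
\frac\eps\pi\int_{1/m}^{\theta_1}\frac{\mathrm d\theta}{2\sin(\theta/2)}
=\frac\eps\pi\log\frac{\tan(\theta_1/4)}{\tan(1/(4m))}\le\frac\eps\pi\log\frac{4\nu}\pi .
\]
If $\theta_1<\pi$, there remains the arc $\theta_1\le\theta\le2\pi-\theta_1$. On it, $\zeta/(1-\zeta)=-\frac12+\frac i2\cot\frac\theta2$ has modulus at most $\pi/(2\theta_1)$ and total variation at most $2/\theta_1$. We integrate by parts against $e^{-im\theta}$ and use~\eqref{eq:variation}. Since $m\theta_1=\nu\ge1$, this arc contributes at most
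\[
\frac{\eps\,(\pi+2+\pi^2\nu)}{2\pi m\theta_1}\le\frac{\pi+2+\pi^2}{2\pi}\,\eps .
\]
The four bounds add up to at most $(\frac1\pi\log\nu+3.6)\eps$. As $\Phi_m(1)=\Phi(1)-\sum_{k<m}c_k$, we conclude that $\abs{\Phi_m(1)}\le(\frac1\pi\log\nu+4.6)\eps\le\gamma\eps$.
\end{proof}

\subsection{Continuous-time Markov chains}

Let $Q$ be a generator or a subgenerator, so that its off-diagonal entries are nonnegative and $Q\ones\le0$. We assume that $\lambda$ is a uniformization rate, that is, $\lambda\ge\max_i\abs{Q_{ii}}$. Then $P=I+Q/\lambda$ is substochastic.

\begin{thm}\label{thm:chains}
Let $Q$ be a generator or subgenerator of any size, with uniformization rate $\lambda$. Let $E=f(t)-f_N(t)$ be the error for $f(t)=\exp(tQ)$ of a method that is $\eps$-accurate on $B(-\lambda t,\lambda t)$, with $\eps\le\frac13$. Then
\[
\abs{E_{jj}}\le\eps,\qquad \abs{E_{ij}}\le\gamma\,\eta_{ij}\,\eps\quad(i\ne j),\qquad \norm E_\infty\le\sigma\eps ,
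\]
where $\eta_{ij}\le1$ is the probability that the chain started in $i$ ever visits $j$.
\end{thm}

\begin{proof}
We have $E=\phi(tQ)=\Phi(P)=\sum_kc_kP^k$. So the last bound follows from Lemma~\ref{lem:l1}.

Next we show that every $\psi$ holomorphic near $B(0,1)$ satisfies
\begin{equation}\label{eq:diag}
\abs{\psi(P)_{jj}}\le\norm{\psi}_{\infty,B(0,1)} .
\end{equation}
The scaling used here goes back to Kendall~\cite{Kendall}. The numbers $(P^k)_{jj}$ do not change if we restrict $P$ to the communicating class of $j$. The scalar case is clear, so we may assume that $P$ is irreducible. Let $\varrho\le1$ be its Perron root, let $x,y>0$ be right and left Perron vectors, and set $\Delta=\operatorname{diag}(\sqrt{y_i/x_i})$. The nonnegative matrix $\widetilde P=\Delta P\Delta^{-1}$ and its transpose share the positive eigenvector $(\sqrt{x_iy_i})_i$. Hence $\widetilde P^T\widetilde P$ has Perron root $\varrho^2$, and $\norm{\widetilde P}_2\le1$. Since $\psi(P)_{jj}=\psi(\widetilde P)_{jj}$, von Neumann's inequality gives~\eqref{eq:diag}. Taking $\psi=\Phi$ proves the first bound.

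Finally, let $i\ne j$. Let $a_m$ be the probability that the discrete chain with matrix $P$, started in $i$, first visits $j$ at step $m$. Then $\sum_ma_m=\eta_{ij}$ and $(P^k)_{ij}=\sum_{m=1}^ka_m(P^{k-m})_{jj}$. Therefore
\[
E_{ij}=\sum_{m\ge1}a_m\,\Phi_m(P)_{jj},
\]
and the second bound follows from~\eqref{eq:diag} and Lemma~\ref{lem:tails}.
\end{proof}

The quantity $\norm E_\infty$ is the largest $\ell^1$ error in the distribution at time $t$, over all initial distributions.

\subsection{Phase-type distributions and fluid queues}

Both models lead to a density $f$ and a distribution function $F$ of the form
\begin{equation}\label{eq:erlang}
f(t)=\lambda e^{-\lambda t}\sum_{k\ge1}a_k\frac{(\lambda t)^{k-1}}{(k-1)!},\qquad
F(t)=e^{-\lambda t}\sum_{k\ge1}a_k\sum_{l\ge k}\frac{(\lambda t)^l}{l!},
\end{equation}
where $a_k\ge0$ and $\sum_ka_k=F(\infty)\le1$. For a phase-type density $f(t)=\boldsymbol\alpha^T\exp(tQ)(-Q\ones)$, this holds with $a_k=\boldsymbol\alpha^TP^{k-1}(I-P)\ones$.

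In a fluid queue, a level changes at a rate determined by the state of a chain with generator $Q$. Let $\Psi(t)_{ij}$ be the probability that the level, started in an ascending phase $i$, first returns to its initial value by time $t$ and does so in phase $j$. Each entry $F(t)=\Psi(t)_{ij}$ has the form~\eqref{eq:erlang}, for any uniformization rate $\lambda$ of $Q$. This is the known expansion quoted in \cite[Theorem~5.5]{DP}.

\begin{thm}\label{thm:fluid}
Let $F$ be a phase-type distribution function, or an entry of the first-return matrix of a fluid queue, with uniformization rate $\lambda$. Let $f=F'$. If the method is $\eps$-accurate on $B(-\lambda t,\lambda t)$, with $\eps\le\frac13$, then
\[
\abs{f(t)-f_N(t)}\le\lambda F(\infty)\,\eps,\qquad \abs{F(t)-F_N(t)}\le\gamma F(\infty)\,\eps .
\]
\end{thm}

\begin{proof}
Let $(x_k)$ be a bounded sequence. The function $y\mapsto e^{-\lambda y}\sum_kx_k(\lambda y)^k/k!$ has transform $\sum_kx_k\lambda^k/(s+\lambda)^{k+1}$, and this series converges for $\abs{s+\lambda}>\lambda$. At time $t$ the function equals $\sum_kx_kp_k$, while the method returns $\sum_kx_kb_k$. So the error is $\sum_kx_kc_k$. Applied to~\eqref{eq:erlang}, this gives
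\[
f(t)-f_N(t)=\lambda\sum_{k\ge1}a_kc_{k-1},\qquad F(t)-F_N(t)=\sum_{k\ge1}a_k\Phi_k(1).
\]
We conclude by Cauchy's estimate $\abs{c_k}\le\eps$ and by Lemma~\ref{lem:tails}.
\end{proof}

No moment of $F$ enters these bounds. They therefore apply also to queues whose mean return time is infinite.

\subsection{Optimality of the constants}

\begin{thm}\label{thm:sharp}
Fix $\lambda,t>0$ and $0<\eps\le\frac13$. Take suprema over all methods with $N$ nodes that are $\eps$-accurate on $B(-\lambda t,\lambda t)$, and over all models with uniformization rate $\lambda$. As $N\to\infty$, the errors in Theorem~\ref{thm:chains} satisfy
\[
\sup\frac{\abs{E_{jj}}}\eps\to1,\qquad
\sup_{i\ne j}\frac{\abs{E_{ij}}}\eps=\frac1\pi\log N+O(1),\qquad
\sup\frac{\norm E_\infty}\eps=2N+O(\log N).
\]
The errors in Theorem~\ref{thm:fluid} satisfy
\[
\sup\frac{\abs{f(t)-f_N(t)}}{\lambda\eps}\to1,\qquad
\sup\frac{\abs{F(t)-F_N(t)}}\eps=\frac1\pi\log N+O(1),
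\]
both for phase-type distributions and for fluid queues. In particular, the factor $N$ in Theorem~\ref{thm:main} and Corollary~\ref{cor:operators} cannot be replaced by $o(N)$.
\end{thm}

\begin{proof}
Here $M=O(\log N)$, so the upper bounds have already been proved. Let $N$ be large and $n=N-M$. Let $\mathcal B$ be a Blaschke product of degree at most $n$. The rational function
\[
\sum_{k<M}p_k\zeta^k-\Bigl(1-\frac1N\Bigr)\eps\,\mathcal B(\zeta)
\]
has a numerator of degree at most $N-1$. Its denominator has degree less than $N$ and no zeros in $B(0,1)$. Perturb the denominator so that it has degree $N$ and simple zeros. The result equals $R(r(\zeta-1))$ for a method with $N$ nodes. The change can be made arbitrarily small on a disc of radius greater than $1$, and hence in the $\ell^1$ norm of the Taylor coefficients. By~\eqref{eq:tail}, we can thus arrange that
\begin{equation}\label{eq:construction}
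\Phi=\Bigl(1-\frac1N\Bigr)\eps\,\mathcal B+\sum_{k\ge0}d_k\zeta^k,\qquad\sum_k\abs{d_k}\le\frac\eps N .
\end{equation}
This method is $\eps$-accurate, and $\norm{E-(1-\frac1N)\eps\mathcal B(P)}_\infty\le\eps/N$ for every substochastic $P$. It remains to choose $\mathcal B$ and $P$.

\emph{Diagonal entries and densities.} Take $\mathcal B=1$ and $Q=(-\lambda)$. This corresponds to the density $\lambda e^{-\lambda t}$.

\emph{Off-diagonal entries and distribution functions.} Let $\ell_k=4^{-k}\binom{2k}k$ and $q(\zeta)=\sum_{k\le n}\ell_k\zeta^k$. Landau's extremal function $\mathcal B(\zeta)=\zeta^nq(1/\zeta)/q(\zeta)$ is a Blaschke product of degree $n$, and its first $n+1$ coefficients add up to $G_n=\sum_{k\le n}\ell_k^2=\frac1\pi\log n+O(1)$; see~\cite{Landau}. Take the chain $0\to1\to\dots\to n+1$, with rates $\lambda$ and an absorbing last state. The $(0,n+1)$ entry of $\exp(tQ)$ is an Erlang distribution function, and $\mathcal B(P)_{0,n+1}=\mathcal B(1)-G_n=1-G_n$.

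\emph{The $\infty$-norm.} We use a Blaschke product with widely separated zeros, as in~\cite{BD}. For small $\theta>0$, let
\[
\mathcal B(\zeta)=\prod_{l=1}^n\frac{\zeta-\zeta_l}{1-\zeta_l\zeta},\qquad\zeta_l=1-\theta^{2l-1}.
\]
Put $q_j=\theta^{2j}$ for $0\le j<n$, and $q_n=0$. Let $P$ be the stochastic matrix on $\{0,\dots,n\}$ with $P_{jj}=1-q_j$ and $P_{j,j+1}=q_j$. As $\theta\to0$, we have $\mathcal B(1-q_j)\to(-1)^{n-j}$. The divided-difference formula for functions of bidiagonal matrices reads
\[
\mathcal B(P)_{0j}=\sum_{k=0}^j\frac{q_0\cdots q_{j-1}}{\prod_{i\le j,\ i\ne k}(q_i-q_k)}\,\mathcal B(1-q_k).
\]
The coefficient of $\mathcal B(1-q_k)$ tends to $1$ for $k=j$, to $-1$ for $k=j-1$, and to $0$ otherwise. Hence $\sum_j\abs{\mathcal B(P)_{0j}}\to2n+1$. This gives the lower bound $2N-O(\log N)$. It also proves the last assertion of the theorem, since $\mathbb V(tQ)\subseteq B(-r,r)$ in the $\infty$-norm.

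\emph{Fluid queues.} Take either of the two phase-type examples above, with absorption time $\tau$. Give fluid rate $1$ to the transient states and rate $-c$ to the absorbing state. The first-return time is $(1+1/c)\tau$. It is of phase type, with the original subgenerator divided by $1+1/c$. As $c\to\infty$, its inversion errors converge to those for $\tau$.
\end{proof}

\begin{rem}\label{rem:two}
Take $\mathcal B(\zeta)=\zeta$ in~\eqref{eq:construction}, and let $tQ=r\left(\begin{smallmatrix}-1&2\\0&-1\end{smallmatrix}\right)$. Then $\mathbb W(tQ)=B(-r,r)$, and the Euclidean error is at least $2\abs{c_1}\ge2(1-2/N)\eps$. So no constant smaller than $2$ is valid in~\eqref{eq:DP}.
\end{rem}

\begin{rem}\label{rem:large}
The $d\times d$ generator $Q=\lambda(\ones e_1^T-I)$ is singular, and the largest eigenvalue of its Hermitian part is $\lambda(\sqrt d-1)/2$. Hence $\mathbb W(tQ)$ contains the segment $[0,r(\sqrt d-1)/2]$. By Lemma~\ref{lem:segment}, every method that is $\frac13$-accurate on $\mathbb W(tQ)$ has $N\gtrsim r(\sqrt d-1)$.

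In contrast, perturbing a Taylor polynomial as in the proof above gives accuracy $\eps$ on $B(-r,r)$ with $\lceil2r+\log(2/\eps)\rceil$ nodes. Since $\norm E_2\le\sqrt d\norm E_\infty$, Theorem~\ref{thm:chains} then guarantees any fixed tolerance in the Euclidean norm, for all generators of size $d$ and rate $\lambda$, with $O(1+r+\log d)$ nodes. For fixed $r$, this is exponentially fewer nodes than~\eqref{eq:DP} requires.
\end{rem}

\section{Conclusions}

Accuracy of the rational approximant on a convex region controls the inversion error for every function with a finite Kreiss constant, in every norm, under the mild condition~\eqref{eq:small}. The loss is a factor of order $N$, and this order is optimal. For the queuing models considered here, accuracy on the uniformization disc is sufficient. The methods that were precomputed on discs in~\cite{DP} for fluid queues thus come with guarantees for Markov chains and phase-type distributions of any size.

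We have not computed the constant $C$ of Theorem~\ref{thm:main}; Theorem~\ref{thm:sharp} shows that it is at least $2$. Our lower bounds concern the worst $\eps$-accurate method, and we do not know whether the factor $N$ can be reduced for best rational approximants.

\end{document}
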